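# The price of invariance for principal support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal support vector machine (PSVM) replaces the Euclidean penalty of the support vector machine by the sample variance of the fitted function, which makes the fitted hyperplane affine equivariant. We determine what this change costs in distribution-free accuracy when two slices, fixed in advance, are linearly separable and the cost parameter is infinite. With $n$ observations on $p$ predictors, the ordinary support vector machine attains the optimal error $p/n$, while the general guarantee for a separating hyperplane is of order $p\log(n/p)/n$. It is proved that PSVM lies strictly between the two. Its worst-case expected error is of exact order $p\log\log n/n$ when $p$ is at least 5 and at most a power of $\log n$. The upper bound, of order $\{p\log(2p\log n)+\log(1/\delta)\}/n$ at confidence $1-\delta$, holds for every $p$ and requires no moment or linearity condition. The loss is caused by centering: penalizing the second moment instead of the variance preserves equivariance and restores the optimal rate.

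## 1. Introduction

Predictors in high dimensional data usually come in arbitrary units and with strong correlations. For this reason many procedures measure length in a metric estimated from the data. The metric is typically computed from the same observations that are used for fitting, and the effect of this double use is rarely examined.

Let $X$ be a $p$-dimensional predictor and $Y$ a response. Sufficient dimension reduction [Li (1991), Cook (1998)] seeks a matrix $\eta$ with few columns such that

$$Y\perp\!\!\!\perp X\mid \eta^\top X. \tag{1}$$

The principal support vector machine (PSVM) of Li, Artemiou and Li (2011) estimates the contours of the regression by hyperplanes that separate slices of the data, and then combines their normal vectors. For slice labels $\tilde Y$, each hyperplane minimizes

$$\psi^\top\hat\Sigma\psi+\lambda E_n\{1-\tilde Y[\psi^\top(X-\bar X)-t]\}^+, \tag{2}$$

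where $\hat\Sigma$ is the sample covariance matrix and $\lambda$ is the cost. The ordinary support vector machine (SVM) has $\psi^\top\psi$ in the first term. The substitution makes the method affine equivariant, and it is the source of the invariant kernel in that paper. Related penalties appear in Hochreiter, Mohr and Obermayer (2006) and Shivaswamy and Jebara (2010). The theory of PSVM, continued by Shin et al. (2017) and Jin, Ying and Yu (2019) among others, is asymptotic and relies on density and moment conditions.

The ordinary SVM has a guarantee that needs no such conditions. For separable classes, its hard-margin version has error $O(\{p+\log(1/\delta)\}/n)$ with probability $1-\delta$, whatever the distribution [Bousquet et al. (2020)]. No method improves this order [Ehrenfeucht et al. (1989)]. For an arbitrary separating hyperplane, the guarantee has $p\log(n/p)$ in place of $p$ [Vapnik and Chervonenkis (1974), Blumer et al. (1989)]. To our knowledge, this weaker bound is the best of its kind available for PSVM.

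In this paper, we ask whether the optimal guarantee survives the substitution of $\hat\Sigma$. For fixed separable slices and infinite cost, we show that it does not, and that the loss is exactly a factor $\log\log n$ when $5\le p\le(\log n)^A$ for a constant $A$.

Our results differ from earlier work in three respects. First, the lower bound concerns a fully specified convex program, and does not come from a bad choice among its solutions. The closest result in spirit is that of Aden-Ali et al. (2023), who construct suboptimal versions of the one-inclusion graph algorithm. Second, the upper bound allows every observation to affect the objective function. The sharp bounds for SVM [Bousquet et al. (2020), Hanneke and Kontorovich (2026)] and for sampled convex programs [Campi and Garatti (2008)] treat a fixed objective. Finally, we locate the source of the loss. Adding $t^2$ to (2) gives an equivariant method that has the optimal rate in the same separable setting.

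The remaining sections proceed as follows. Section 2 gives the setting and the intuition. Sections 3 and 4 contain the lower and upper bounds, and Section 5 studies the modified penalty. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Sample-dependent penalties: The basic idea

Let $A_1$ and $A_2$ be disjoint sets of response values, chosen before seeing the data, and let $\tilde Y=I(Y\in A_2)-I(Y\in A_1)$. Observations with $\tilde Y=0$ affect only the penalty. Let $(X_i,\tilde Y_i)$ be independent copies of $(X,\tilde Y)$.

**Definition 1.** The distribution of $(X,\tilde Y)$ is *separable* if, almost surely, for every $n$ there is an affine function $f$ such that

$$\tilde Y_if(X_i)\ge|\tilde Y_i|,\qquad i=1,\dots,n. \tag{3}$$

The *hard-margin PSVM* $\hat f_n$ minimizes the sample variance $\operatorname{var}_n[f(X)]$ among all affine $f$ satisfying (3).

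If the minimizer is not unique, any measurable choice is allowed. For a given sample, these minimizers coincide with those of (2) once $\lambda/n$ exceeds the Lagrange multipliers of (3). We measure accuracy by

$$\operatorname{err}(f)=P\{\tilde Y\ne0,\ \tilde Yf(X)\le0\}.$$

For example, suppose $Y$ is a strictly increasing function of $\beta^\top X$ and is divided at a fixed point. Then the distribution is separable, and $\operatorname{err}(\hat f_n)$ is the probability of the region between the fitted hyperplane and the true contour.

The ordinary SVM is determined by at most $p+1$ observations, and deleting the others does not change it. This is the reason for its optimal rate. In PSVM, the other observations still act through $\hat\Sigma$.

The following example shows how strong their effect can be. Put the negative class at the origin, so that $\hat f_n(x)=2w^\top x-1$. Let $e_0$ be the first coordinate vector, and put part of the positive class at $e_0$ and part at $Re_0$. When $R$ is large, the variance is governed by the distance from $Rw_0$ to the average of the other fitted values. Provided $w_0=1$ is feasible, PSVM then approaches the linear program

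$$\text{maximize }\sum_{X_i\ne Re_0}w^\top X_i\quad\text{subject to } w_0=1,\quad w^\top X_i\ge1\ \text{ whenever }\tilde Y_i=1. \tag{4}$$

Now add $k$ rare positive points, each with probability $(\log k)/(2n)$. Typically some of them are absent from the sample, and the objective of (4) records how often each one occurs. Frequent positive points can be arranged to define a polytope with one vertex for each pattern of counts. We choose the vertices so that the optimal one misclassifies an absent point. The error is then of order $(\log k)/n$.

Such a polytope has roughly $k^k$ vertices, and its facets must be supplied by the sample. This limits $k$ to a power of $\log n$ and suggests an error of order $\log\log n/n$. The next two sections prove that this is the correct order.

## 3. Lower bound for linear PSVM

We first show that the error described above occurs with high probability. The regression involved is very simple: the response is one of the predictors.

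**Theorem 1.** *For all large $n$ and every $p$ with $5\le p\le\sqrt n$, there is a finitely supported distribution of $X$ with the following property. If $Y$ is the first coordinate of $X$ and $\tilde Y=\operatorname{sign}(Y-1/4)$, then*

$$P\Big\{\operatorname{err}(\hat f_n)\ge\frac{p\log\log n}{50\,n}\Big\}\ge1-o(1),$$

*where the $o(1)$ term is uniform in $p$. The same holds for the minimizers of (2) at every finite cost above a threshold depending on $n$ and $p$.*

The distribution depends on $n$, as is usual in worst-case bounds. The conclusion holds for every choice of minimizer. It shows that the theorem of Bousquet et al. (2020) can fail if the predictors are first whitened with their own sample covariance matrix.

## 4. Upper bound for linear PSVM

### 4.1. Quadratic programs with a sampled objective

It is convenient to treat a more general problem. Let $(C_i,a_i,b_i)$ be independent copies of $(C,a,b)$, where $C$ is a positive semidefinite $d\times d$ matrix, $a\in\mathbb R^d$ and $b\in\mathbb R$. These three objects may depend on one another in any way. Consider the program

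$$\text{minimize }\sum_{i=1}^nw^\top C_iw\quad\text{subject to } a_i^\top w\ge b_i,\quad i=1,\dots,n. \tag{5}$$

Let $\hat w_n$ be its solution of smallest norm, and let $\nu(w)=P(a^\top w<b)$.

**Theorem 2.** *Suppose (5) is almost surely feasible for every $n$. There is a universal constant $c_0$ such that, for $n\ge3$, $d\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\nu(\hat w_n)\le c_0\,\frac{d\log(d\log n)+\log(1/\delta)}{n}.$$

The proof compares the sample with a second sample of the same size. We show that, apart from $O(d^7\log^3n)$ exceptional observations, the effect on the objective of exchanging one observation can be cancelled by exchanging a few others. For these ordinary observations the objective behaves as if it were fixed. The exceptional set does not depend on which observations are used for training. The classical bound therefore applies to it, and contributes only the logarithm of its size.

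Several ingredients are borrowed. We use the sampling argument of Dudley (1978) for packing numbers, and an information inequality for selection variables of the kind used by Steinke and Zakynthinou (2020). We also use the counting method of Clarkson and Shor (1989). Counting deletion sets is likewise the route taken by Hanneke and Kontorovich (2026) for the ordinary SVM. The new step is the cancellation argument.

### 4.2. Application to PSVM

Since $n\operatorname{var}_n(\psi^\top X)=\min_c\sum_i(\psi^\top X_i-c)^2$, the hard-margin PSVM is a program of the form (5) with $d=p+2$. This leads to the next theorem.

**Theorem 3.** *There is a universal constant $c_1$ such that, for every separable distribution, $p\ge1$, $n\ge3$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat f_n)\le c_1\,\frac{p\log(2p\log n)+\log(1/\delta)}{n}.$$

No moments of $X$ are assumed, so the population covariance matrix need not exist. Integrating over $\delta$ and combining with Theorem 1 gives the following corollary.

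**Corollary 1.** *Fix $A>0$. As $n\to\infty$, uniformly over $5\le p\le(\log n)^A$,*

$$\sup E[\operatorname{err}(\hat f_n)]\asymp\frac{p\log\log n}{n},$$

*where the supremum is over all separable distributions.*

Theorem 2 also covers the common practice of standardizing each predictor before applying the hard-margin SVM. There the penalty is proportional to $\min_c\sum_i\sum_j(\psi_jX_{ij}-c_j)^2$. Hence, for separable distributions, the solution of smallest norm satisfies a bound of the same order as in Theorem 3.

## 5. An invariant machine with the optimal rate

The variance pulls each fitted value toward the average fitted value. In (4), this pull rewards an observation for moving away from the margin. The second moment has no such effect, because it pulls every fitted value toward zero.

Let $\check f_n$ be any minimizer of $E_n[f(X)^2]$ among affine functions satisfying (3). In the notation of (2), the penalty is now $\psi^\top\hat\Sigma\psi+t^2$. It depends only on the fitted values, so affine equivariance is retained.

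**Theorem 4.** *For every separable distribution, $p\ge1$, $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\operatorname{err}(\check f_n)\le\frac{8\{p+3+\log(1/\delta)\}}{n}.$$

Every observation still affects $\check f_n$. However, its penalty can be extended to a convex function that is constant wherever its constraint is violated. Violating observations can then be added to the objective without changing the solution, and the problem reduces to one with a fixed objective. The optimal order could also be obtained by estimating the metric from a separate sample. Theorem 4 shows that splitting is unnecessary.

The modification also preserves the population unbiasedness of PSVM, by the argument of Li, Artemiou and Li (2011). Suppose (1) holds, $\operatorname{var}(X)$ is finite and nonsingular, and $E(X\mid\eta^\top X)$ is affine. Consider the objective $Ef^2+\lambda E(1-\tilde Yf)^+$, and replace $f$ by $E(f\mid\eta^\top X)$. By Jensen's inequality the second term does not increase. The first term strictly decreases unless the normal vector of $f$ lies in $\operatorname{span}(\eta)$.

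## 6. Further discussions

Our results concern one hyperplane, fixed separable slices and large cost. They do not address overlapping slices, dividing points chosen from the data, or the principal component step of PSVM. They apply to nonlinear PSVM with a basis fixed in advance, but not to a basis estimated from the sample.

The distribution in Theorem 1 involves widely different scales, and $\log\log n$ is small at practical sample sizes. The point of the theorem is that no distribution-free argument can give PSVM the guarantee of the ordinary SVM.

Two questions remain open. Our bounds do not match when $\log p$ is much larger than $\log\log n$. We also do not know whether the extra factor occurs for $p=2,3,4$.

## Appendix: Proofs

### A.1. Preliminaries

We use four standard facts.

**(F1)** Let $F$ be finite, strictly convex and coercive on $\mathbb R^d$, and let $I$ be a finite feasible family of linear inequalities. Write $w(F,I)$ for the constrained minimizer. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, some subgradient of $F$ at $w(F,I)$ is a nonnegative combination of linearly independent normals of active constraints. We call this set $J$ of constraints a *basis*. It satisfies $|J|\le d$ and $w(F,J)=w(F,I)$.

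**(F2)** As $w$ ranges over $\mathbb R^d$, a family of $N$ linear inequalities has at most $(N+1)^d$ different violated subfamilies. This follows from Sauer's lemma [see Dudley (1978)].

**(F3)** A list of $M\ge1$ polynomials of degree at most $d$ in $D$ real variables takes at most $(8edM)^D$ sign vectors in $\{-,0,+\}^M$ [Warren (1968), Goldberg and Jerrum (1995)].

**(F4)** If $\kappa\|w\|^2$ is added to the objective of (5), the solution converges to $\hat w_n$ as $\kappa\downarrow0$. By Fatou's lemma, $\nu$ is lower semicontinuous. Hence an upper tail bound for $\nu$ that holds uniformly in $\kappa>0$ also holds for $\nu(\hat w_n)$.

In the setting of (F1), call $U\subseteq I$ a *deletion set* if $w(F,I\setminus U)$ violates every member of $U$.

**Lemma 1.** *There are at most $2^{d+m}$ deletion sets of size $m$.*

*Proof.* For each such $U$, fix a basis $J_U$ of $I\setminus U$. Let $S$ be a uniformly random subset of $I$. With probability at least $2^{-d-m}$, $S$ contains $J_U$ and is disjoint from $U$. On this event $w(F,S)=w(F,I\setminus U)$, and this point violates exactly the members of $U$. The events for different $U$ are therefore disjoint. ∎

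**Lemma 2.** *Suppose a rule, symmetric in the observations, assigns to each sample of size $n$ a set of possible observations, whose probability is $\nu$. Suppose that for every $m$, almost surely, at most $2^{d+m}$ of the $m$-subsets of $n+m$ observations lie entirely in the set assigned to the other $n$. Then, with probability at least $1-\delta$,*

$$\nu\le4\{(d+1)\log2+\log(1/\delta)\}/n. \tag{6}$$

*In particular, (6) holds with $d=p+1$ for the probability $\omega_n$ that $X$ falls outside the affine hull of $X_1,\dots,X_n$.*

*Proof.* By exchangeability,

$$E\nu^m\le2^{d+m}\Big/\binom{n+m}m\le2^{d+m}\,m!\,n^{-m}.$$

Thus $Ee^{n\nu/4}\le2^{d+1}$, and Markov's inequality gives (6). For $\omega_n$, repeat the proof of Lemma 1, taking $J_U$ to be at most $p+1$ observations that span the affine hull of the observations outside $U$. ∎

**Lemma 3.** *If both labels $\pm1$ occur in the sample, every hard-margin PSVM solution $f$ satisfies*

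$$\min_{\tilde Y_i=1}f(X_i)=1,\qquad\max_{\tilde Y_i=-1}f(X_i)=-1,$$

*and all solutions agree on the affine hull of the sample. Otherwise, every solution is constant on that hull.*

*Proof.* If both labels occur, every feasible $f$ has positive sample variance. If the minimum and maximum above differed by more than 2, we could shift and shrink $f$ to reduce its variance. This proves the two equalities. Strict convexity of the sum of squares determines the centered fitted values, and the equalities then determine the intercept. If one label is absent, a constant function is feasible, so the minimum variance is zero. ∎

### A.2. Proof of Theorem 1

Let $k=\lfloor(\log n)^{1/3}\rfloor$. All asymptotic statements below are uniform in $5\le p\le\sqrt n$.

*Step 1: A polytope in $\mathbb R^4$.* Let $\mathcal V$ consist of the vectors $v\in\{0,\dots,k\}^k$ for which there is $j=j(v)\le k$ with $v_i\ge1$ for $i<j$ and $v_i=0$ for $i\ge j$. Put

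$$T=|\mathcal V|\le k^k,\qquad\tau=\frac1{112kT},\qquad\gamma=\frac{\tau^{3k}}{8T},\qquad c_v=\sum_{i=1}^kv_i\tau^{3i}.$$

Suppose $v\neq v'$ first differ in coordinate $m$. Then $m\le\min\{j(v),j(v')\}$, and

$$|c_v-c_{v'}-(v_m-v'_m)\tau^{3m}|\le2k\tau^{3m+3}\le\tau^{3m}/2. \tag{7}$$

In particular the numbers $c_v$ are distinct, and the smallest is 0.

Let $r$ be the piecewise linear function that takes the value $1+s/T$ at the $s$th smallest of these numbers. Put $r_v=r(c_v)\in(1,2]$ and $\Psi(c)=\int_0^cr$. Starting from $c_{v'}$, the function $|r-r_{v'}|$ rises linearly to $1/T$ at the next of these numbers and stays at least that large. Hence, by (7),

$$\Psi(c_v)-\Psi(c_{v'})-r_{v'}(c_v-c_{v'})\ge\frac{|c_v-c_{v'}|}{2T}\ge\frac{\tau^{3m}}{4T}. \tag{8}$$

Identify $\mathbb R^4$ with the pairs $u=(Q,h)$, where $Q$ is a polynomial of degree at most 2 and $h\in\mathbb R$. Define the linear functions

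$$\rho_i(u)=\tau^{3i}Q(\tau^{-i}),\qquad i=1,\dots,k.$$

Let $q(x)=(1-x/2)(1-2x)$. We shall use three of its properties:

- $1-3\tau\le q(x)\le1$ for $0\le x\le\tau$;
- $q(1)=-1/2$;
- $0\le q(x)\le x^2$ for $x\ge2$.

For $v\in\mathcal V$ with $j=j(v)$, define $u_v=(Q_v,h_v)$ by

$$Q_v(s)=r_vq(\tau^js),\qquad h_v=\Psi(c_v)-r_v\sum_{i<j}v_i\tau^{3i}q(\tau^{j-i}).$$

Both terms of $h_v$ lie in $[0,2c_v]$, so $|h_v|\le1$. Moreover,

$$\rho_i(u_v)\ge0\quad(i\ne j),\qquad\rho_j(u_v)\le-\tau^{3k}/2. \tag{9}$$

Let $u_*=(0,-1)$, and let $K$ be the convex hull of $u_*$ and all the $u_v$.

*Step 2: The optimal vertex finds a zero count.* Let $N\in\{0,\dots,k\}^k$ have at least one zero, the first being in coordinate $j$. Let $v=(N_1,\dots,N_{j-1},0,\dots,0)$ and $\Phi_N(u)=h+\sum_iN_i\rho_i(u)$. We claim that

$$\Phi_N(u_v)\ge\Phi_N(u)+\gamma\quad\text{for }u=u_*\text{ and for all }u=u_{v'},\ v'\ne v. \tag{10}$$

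By (9),

$$\Phi_N(u_v)=\Psi(c_v)+\sum_{i>j}N_i\rho_i(u_v)\ge\Psi(c_v)\ge0.$$

Since $\Phi_N(u_*)=-1$, this proves (10) for $u_*$.

Now let $v'$ first differ from $v$ in coordinate $m$, and put $j'=j(v')$. Since $N_i=v_i$ for $i\le m$,

$$\Phi_N(u_{v'})=\Psi(c_{v'})+r_{v'}\sum_{i\ge m}(N_i-v'_i)\tau^{3i}q(\tau^{j'-i}).$$

The term $i=m$ of the sum is at most $(v_m-v'_m)\tau^{3m}+3k\tau^{3m+1}$. If $m<j'$, this follows from the first property of $q$. If $m=j'$, it holds because $v_m-v'_m>0$ and $q(1)<0$.

For $i>m$, we have $\tau^{3i}|q(\tau^{j'-i})|\le\tau^{i+2m}$, both when $i\le j'$ and when $i>j'$. These terms therefore total at most $2k\tau^{3m+1}$. By (7), the whole sum is at most $c_v-c_{v'}+7k\tau^{3m+1}$. Using (8) and $r_{v'}\le2$, we obtain

$$\Phi_N(u_{v'})\le\Psi(c_v)-\frac{\tau^{3m}}{4T}+14k\tau^{3m+1}=\Psi(c_v)-\frac{\tau^{3m}}{8T}.$$

This proves (10).

*Step 3: The distribution.* Write $K=\{u:a_s(u)\ge0,\ s=1,\dots,M\}$ with affine functions $a_s$. Since $K$ has at most $T+1$ vertices, we may take $M\le(T+1)^4+8$. Our choice of $k$ gives $M=n^{o(1)}$ and $1/\gamma=n^{o(1)}$.

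Let $g=\lfloor(p-1)/4\rfloor\ge p/8$. We use the coordinate $e_0$ and $g$ blocks of four coordinates. Any remaining coordinates of $X$ are zero and are ignored.

Given a block and an affine function $\ell$ on $\mathbb R^4$, let $x(\ell)$ have first coordinate $\ell(0)$, the gradient of $\ell$ in that block, and zeros elsewhere. Thus $w^\top x(\ell)=\ell(u)$ whenever $w_0=1$ and $u$ is the corresponding block of $w$.

Put $\Lambda=2\tau^{-3k}$ and $L=\frac12\log k$. Each block has the following support points.

| Points | Position | Probability of each |
|---|---|---|
| $k$ rare points | $x(1+\Lambda\rho_i)$ | $L/n$ |
| one height point | $x(1+8g\Lambda(h+1)/n)$ | $1/(8g)$ |
| $M$ facet points | $x(1+\varepsilon a_s)$ | $1/(8gM)$ |

Here $\varepsilon>0$ is so small that $\varepsilon|a_s(0)|\le1/2$ and $\varepsilon n\max_K|a_s|\le\Lambda\gamma/8$ for all $s$.

We also give probability $1/8$ to each of $e_0$ and $Re_0$, where $R>1$ is chosen below. The remaining probability, at least $3/8$ for large $n$, goes to the origin. Every support point except the origin has first coordinate at least $1/2$. Thus the origin has label $-1$, and all other points have label $+1$.

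Let $\mathcal E$ be the event that the sample contains the origin, $e_0$, $Re_0$ and every facet point. Since $gM\le n^{1/2+o(1)}$, we have $P(\mathcal E)\to1$.

In a given block, let $N_i$ be the counts of the rare points, and write the count of the height point as $(1+\xi)n/(8g)$. Call the block *good* if $\max_iN_i\le k$, $\min_iN_i=0$ and $|\xi|\le\gamma/8$. Each requirement fails with probability tending to zero:

- The first fails with probability at most $kL^k/k!$.
- The events $\{N_i=0\}$ have probability asymptotic to $k^{-1/2}$ and are pairwise negatively correlated. By Chebyshev's inequality, the second fails with probability $O(k^{-1/2})$.
- By Chebyshev's inequality again, the third fails with probability at most $512g/(n\gamma^2)$.

By Markov's inequality, the proportion of good blocks tends to 1 in probability.

*Step 4: Solving PSVM.* Fix counts of the support points for which $\mathcal E$ holds. By Lemma 3, $\hat f_n(x)=2w^\top x-1$, where $w$ minimizes $\operatorname{var}_n(w^\top X)$ over

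$$\mathcal F=\{w:w^\top X_i\ge1\text{ whenever }\tilde Y_i=1\}.$$

The point $e_0$ forces $w_0\ge1$, so $\mathcal F$ does not depend on $R$. Since $K$ is bounded and nonempty, the gradients of the $a_s$ positively span $\mathbb R^4$. The facet constraints therefore give $\|w\|=O(w_0)$ on $\mathcal F$. In this step, implied constants may depend on everything except $R$.

The set $\mathcal F_1=\mathcal F\cap\{w_0=1\}$ is a product over the blocks of the sets

$$K\cap\{u:\rho_i(u)\ge0\text{ whenever }N_i>0\}.$$

Each factor is compact and contains $u_*$. The height constraints are redundant there, because $h\ge-1$ on $K$.

Let $\pi\in(0,1)$ be the sample proportion at $Re_0$. Let $\mu(w)$ and $s^2(w)$ be the mean and variance of $w^\top X_i$ over the other observations. Then

$$\operatorname{var}_n(w^\top X)=\pi(1-\pi)\big[\{Rw_0-\mu(w)\}^2+s^2(w)/\pi\big].$$

Let $\mu^*$ be the maximum of $\mu$ on $\mathcal F_1$. Comparing a PSVM solution $w^R$ with a point that attains $\mu^*$ gives

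$$Rw_0^R-\mu(w^R)\le R-\mu^*+O(1/R).$$

Since $\mu(w^R)=O(w_0^R)$, it follows that $w^R_0\to1$ and that $w^R$ stays bounded as $R\to\infty$. Since $w_0^R\ge1$, it also follows that $\mu(w^R)\ge\mu^*-O(1/R)$. Thus every limit point of $w^R$ maximizes $\mu$ on $\mathcal F_1$.

This maximization separates over the blocks. Up to an additive constant and a positive factor, the objective in one block is

$$\Phi_N(u)+\xi h+\frac{\varepsilon}{\Lambda}\sum_sN'_sa_s(u),$$

where the $N'_s$ are the counts of the facet points. In a good block, the last two terms total at most $\gamma/4$ in absolute value on $K$. By (10), $u_v$ is then the unique maximizer on $K$. By (9), it is feasible.

Let $j=j(v)$. At the absent rare point $x(1+\Lambda\rho_j)$, the value of $\hat f_n$ tends to $1+2\Lambda\rho_j(u_v)\le-1$. There are finitely many possible vectors of counts. We can therefore choose one $R$ for which, on $\mathcal E$, every solution misclassifies a rare point in every good block. With probability tending to one,

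$$\operatorname{err}(\hat f_n)\ge\{1-o(1)\}\frac{gL}{n}\ge\{1-o(1)\}\frac{p\log\log n}{48n}.$$

Finally, there are finitely many possible samples, so one finite cost exceeds $n$ times the Lagrange multipliers for all of them. This proves the last assertion. ∎

### A.3. Proof of Theorem 2

We may assume $d\le n$, since otherwise the bound exceeds 1. By (F4), we may add $\kappa\|w\|^2$ to the objective. All implied constants below are universal.

Draw $2n$ observations, labeled $(i,0)$ and $(i,1)$ for $i=1,\dots,n$, and condition on them. We identify each label with its constraint, and call $i$ its *index*. For $\sigma$ uniform on $\{0,1\}^n$, put

$$I(\sigma)=\{(i,\sigma_i):i\le n\},\qquad G(\sigma)=\kappa I_d+\sum_iC_{i,\sigma_i}.$$

Let $V=V(\sigma)$ be the set of constraints violated by the minimizer of $w^\top G(\sigma)w$ subject to $I(\sigma)$. We shall prove that, for universal $c,c'>0$,

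$$P_\sigma(|V|\ge x)\le(d\log n)^{c'd}e^{-cx},\qquad x\ge0. \tag{11}$$

This implies the theorem. Unconditionally, $I(\sigma)$ is a sample of size $n$. Given that sample, $|V|$ is binomial with parameters $n$ and the value $\nu$ at its solution. If $x\ge4$ and $\nu\ge2x/n$, Chebyshev's inequality shows that $|V|\ge x$ with conditional probability at least $1/2$. Hence $P(\nu\ge2x/n)$ is at most twice the right side of (11).

For a fixed set $B$ of indices, let $V_B$ be the part of $V$ with indices in $B$. A given set of at least $x$ constraints is disjoint from $I(\sigma)$ with probability at most $2^{-x}$. Thus (F2) gives

$$P_\sigma(|V_B|\ge x)\le(2|B|+1)^d2^{-x}. \tag{12}$$

We use the constants

$$v=\lceil2d\log_2(2n+1)\rceil,\quad\Theta=2^v(2n+1)^d,\quad\ell=8\lceil v+d+\log(2n\Theta)\rceil,\quad\zeta=\frac1{2n\ell\Theta}.$$

Both $\ell$ and $\log(1/\zeta)$ are $O(d\log n)$.

*Step 1: Types of matrices.* Let $G$ be positive definite. Call a set $J$ of constraints *independent* if its normals are linearly independent. For such a $J$, define $w_J(G)$ and the multipliers $\mu_J(G)$ by

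$$Gw=\sum_{l\in J}\mu_la_l,\qquad a_l^\top w=b_l\quad(l\in J).$$

If $A_J$ has rows $a_l^\top$, this linear system has determinant $\det(G)\det(A_JG^{-1}A_J^\top)>0$. By Cramer's rule, the sign of each multiplier is the sign of a polynomial of degree at most $d$ in the entries of $G$. The same is true of each slack $a_l^\top w_J(G)-b_l$ with $l\notin J$.

Over all independent $J$, there are at most $(2n+1)^{d+1}$ such polynomials. Call their sign vector the *type* of $G$. For each independent $J$, the type determines whether $\mu_J(G)\ge0$ and which constraints $w_J(G)$ violates.

*Step 2: Switches.* Let $A$ be a set of indices. For $\alpha,\alpha'\in\{0,1\}^A$, let $D_A(\alpha,\alpha')$ be the probability that $G(\alpha,\beta)$ and $G(\alpha',\beta)$ have different types, where $\beta$ is uniform on $\{0,1\}^{A^c}$.

A *switch for $i$ in $A$* is an involution $\alpha\mapsto\alpha'$ with three properties:

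- its domain contains at least half of $\{0,1\}^A$;
- it always changes coordinate $i$;
- $D_A(\alpha,\alpha')\le\zeta$ throughout its domain.

We claim that there is an integer $k=O(d^3\log n)$ such that every $A$ of size $k$ has a switch for some $i\in A$.

Draw $M=\lceil2n/\zeta\rceil$ independent copies of $\beta$. A pair with $D_A(\alpha,\alpha')>\zeta$ gives equal types at all copies with probability at most $e^{-2n}$. There are at most $4^n$ pairs, so we can fix copies for which no such pair gives equal types at all of them.

Classify $\alpha$ by its $M$ types at these copies. Members of one class are then within $D_A$-distance $\zeta$. The class depends on $\alpha$ only through the signs of at most $M(2n+1)^{d+1}$ polynomials in the entries of $\sum_{i\in A}C_{i,\alpha_i}$. By (F3), there are at most $e^H$ classes, where

$$H=d^2\log\{8edM(2n+1)^{d+1}\}=O(d^3\log n).$$

Take $k=\lfloor8H\rfloor+1$ and $|A|=k$, and let $\alpha$ be uniform. Since its coordinates are independent, their mutual informations with the class sum to at most $H$. For some $i$, this information is less than $1/8$.

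By Pinsker's inequality, the laws of the class given $\alpha_i=0$ and given $\alpha_i=1$ are within total variation distance $1/2$. Within each class, match as many vectors with $\alpha_i=0$ as possible to vectors with $\alpha_i=1$. At least half of all vectors are matched, which proves the claim.

*Step 3: Few indices are exceptional.* Call $i$ *ordinary* if it has switches in $\ell$ sets $A_1,\dots,A_\ell$ of size $k$ such that the sets $A_s\setminus\{i\}$ are disjoint. Let $B$ be the set of all other indices. It does not depend on $\sigma$. We claim that

$$|B|<2\ell k^2. \tag{13}$$

For each $i\in B$, take a maximal family of sets of this kind, and let $N_i$ be their union with $i$ removed. Then $|N_i|\le(\ell-1)(k-1)$. Join $i,j\in B$ by an edge if $j\in N_i$ or $i\in N_j$. This graph has average degree at most $2(\ell-1)(k-1)$.

If (13) failed, Turán's theorem would give a set $A\subseteq B$ of size $k$ containing no edge. By Step 2, some $i\in A$ has a switch in $A$. Since $A\cap N_i=\emptyset$, this contradicts maximality and proves (13).

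For each ordinary $i$, fix its $\ell$ switches. Let them act on $\sigma$ by leaving the coordinates outside $A_s$ unchanged. Call $\sigma$ *regular* if, for every ordinary $i$, at least $\ell/4$ of these switches are defined at $\sigma$ and preserve the type of $G(\sigma)$.

Given $\sigma_i$, the events that the $\ell$ switches are defined are independent, and each has probability at least $1/2$. Each switch is defined and changes the type with probability at most $\zeta$. By Hoeffding's inequality,

$$P_\sigma(\sigma\text{ is not regular})\le n(e^{-\ell/8}+\ell\zeta)\le1/\Theta. \tag{14}$$

*Step 4: Counting by switches.* Fix $m\ge0$. For $0\le t\le m$, a *configuration of level $t$* is a triple $(\sigma,W,U)$ satisfying the following conditions.

1. $W$ is a set of at most $v$ constraints with distinct indices, and $U$ is an $m$-subset of $W$ whose indices are ordinary.
2. $W\cap I(\sigma)$ consists of the $t$ members of $U$ with the smallest indices.
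3. There is an independent $J\subseteq I(\sigma)$, sharing no index with $U$, such that $\mu_J(G(\sigma))\ge0$ and $W$ is the set of all constraints violated by $w_J(G(\sigma))$.

Let $z_t$ be the number of such configurations divided by $2^n$. Each $\sigma$ occurs in at most $\Theta$ of them, because $J$ determines $W$ and $U\subseteq W$. By (14), nonregular $\sigma$ contribute at most 1 to $z_t$.

Consider a configuration of level $t<m$ with $\sigma$ regular. Let $i$ be the index of the $(t+1)$th member of $U$, and choose $J$ as in condition 3. The set $W\cup J$ has at most $v+d\le\ell/8$ indices, so at most $\ell/8$ of the disjoint sets $A_s\setminus\{i\}$ contain one of them. Consequently, at least $\ell/8$ switches for $i$ are defined at $\sigma$, preserve the type, and alter no index of $W\cup J$ other than $i$.

Let $\sigma'$ be the result of one of these switches. Then $J\subseteq I(\sigma')$, and $W\cap I(\sigma')$ gains exactly the $(t+1)$th member of $U$. Condition 3 still holds with the same $J$, because the type is unchanged. Thus $(\sigma',W,U)$ has level $t+1$.

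Since switches are involutions, each configuration of level $t+1$ arises at most once from each of the $\ell$ switches. Therefore

$$z_t\le8z_{t+1}+1.$$

At level $m$, the point $w_J(G(\sigma))$ minimizes $w^\top G(\sigma)w$ subject to $I(\sigma)\setminus U$. Hence $U$ is a deletion set for this objective, and $\sigma$ and $U$ determine $W$. Lemma 1 gives $z_m\le2^{d+m}$. It follows that

$$z_0\le8^m(2^{d+m}+1)\le2^{d+1}16^m.$$

*Step 5: Conclusion.* For each $\sigma$, fix a basis of $I(\sigma)$. Let $V'$ consist of the members of $V$ whose indices are ordinary and do not occur in that basis. If $|V|\le v$, each $m$-subset $U$ of $V'$ gives a configuration $(\sigma,V,U)$ of level 0. Hence

$$E_\sigma\Big[\binom{|V'|}m\,I(|V|\le v)\Big]\le2^{d+1}16^m.$$

Multiplying by $32^{-m}$ and summing over $m$ gives

$$E_\sigma\big[(33/32)^{|V'|}I(|V|\le v)\big]\le2^{d+2}.$$

For $x\ge v$, applying (12) to all indices gives $P_\sigma(|V|\ge x)\le2^{-x/2}$. For $x<v$, we use $|V|\le|V'|+|V_B|+d$ to obtain

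$$P_\sigma(|V|\ge x)\le2^{-v/2}+2^{d+2}(33/32)^{-(x-d)/2}+(2|B|+1)^d2^{-(x-d)/2}.$$

By (13), $|B|=O(d^7\log^3n)$. This proves (11). ∎

### A.4. Proof of Theorem 3

Apply Theorem 2 with $w=(\psi,t,c)\in\mathbb R^{p+2}$, the quadratic forms $(\psi^\top X_i-c)^2$, and the constraints $\tilde Y_i(\psi^\top X_i-t)\ge|\tilde Y_i|$. The solution $\hat w_n$ defines one PSVM solution, whose error is at most $\nu(\hat w_n)$.

Let $\omega'_n$ be the total probability of those labels among $\pm1$ that are absent from the sample. By Lemma 3, every PSVM solution satisfies

$$\operatorname{err}(\hat f_n)\le\nu(\hat w_n)+\omega_n+\omega'_n.$$

Theorem 2 bounds the first term, and Lemma 2 bounds the second. For the third, $P(\omega'_n>2x)\le2e^{-nx}$. A union bound completes the proof. ∎

### A.5. Proof of Theorem 4

Write $f_w(x)=w^\top(1,x^\top)^\top$ with $w\in\mathbb R^{p+1}$. Fix $\kappa>0$, and consider the estimator that minimizes $\sum_if_w(X_i)^2+\kappa\|w\|^2$ subject to (3).

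Given $n+m$ observations, define

$$F(w)=\kappa\|w\|^2+\sum_{\tilde Y_i=0}f_w(X_i)^2+\sum_{\tilde Y_i\ne0}\max\{\tilde Y_if_w(X_i),1\}^2.$$

This function is finite, strictly convex and coercive.

Let $U$ be a set of $m$ observations, and let $w^U$ be the estimator computed from the other $n$. Suppose $w^U$ violates the constraint of every member of $U$. On the feasible set of the other observations, $F$ equals their objective plus the $m$ terms belonging to $U$. Each of these terms is at least 1 everywhere and equals 1 at $w^U$. Hence $w^U$ also minimizes $F$ on that feasible set, and $U$ is a deletion set for $F$.

By Lemma 1, there are at most $2^{p+1+m}$ such sets $U$. Lemma 2 now gives (6), with $d=p+1$, for the probability that a new constraint is violated. By (F4), the same bound holds for the unregularized solution of smallest norm.

All minimizers of $E_n[f(X)^2]$ subject to (3) have the same fitted values, so they agree on the affine hull of the sample. Thus $\operatorname{err}(\check f_n)$ is at most this violation probability plus $\omega_n$. Applying (6) to both terms, with $\delta/2$ in place of $\delta$, proves the theorem. ∎
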